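# Mining Discrete Patterns with Second-Order Error Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dominant pattern of a binary matrix is described by a rank-one binary matrix with the fewest mismatches. Let OPT be this minimum, let N be the number of ones in the data, and let ψ = OPT/N ≤ 1. Shen, Ji, and Ye obtained the approximation ratio 2. Later work gave the incomparable ratios 1+ε and 1+O(ψ). We obtain the ratio **1+εψ**, in time 2^{O(1/ε²)}N with randomization and 2^{O(1/ε²)}N³ without it. The exponent of ψ cannot be increased in polynomial time unless P = NP. We also give a sampling version for matrices whose row and column sums are available. The result extends to every fixed rank over GF(2), with N replaced by the product of the minimum distances of the row and column spaces of an optimal solution. For the regularized rank-one problem with 0 ≤ λ ≤ 1, we lower the ratio 2/(1+λ) to 4/(3+λ) using polynomially many minimum cuts.

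**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Binary matrix factorization, approximation scheme, sampling, regularization, minimum cut

## 1. INTRODUCTION

Transactions, document collections, and thresholded images are naturally stored as binary matrices. A pattern in such data is a set of records together with a set of attributes that most of them share. PROXIMUS [13] extracts one pattern, splits the records accordingly, and recurses. Its basic step is the following problem for A ∈ {0,1}^{m×n}:

$$\mathrm{OPT}=\min_{x\in\{0,1\}^m,\ y\in\{0,1\}^n} d(x,y),\qquad d(x,y)=\|A-xy^T\|_F^2. \tag{1}$$

Write N = ‖A‖²_F and ψ = OPT/N. The empty pattern shows that ψ ≤ 1, and ψ is small when the data has a pronounced pattern.

Shen, Ji, and Ye [15] proved that one minimum cut gives the ratio 2 for (1), and the ratio 2/(1+λ) for a regularized version. Problem (1) was later shown to be NP-hard [5, 9]. Bringmann, Kolev, and Woodruff [4] achieved the ratio 1+500ψ in sublinear time. Ban et al. [3] and Fomin et al. [6] achieved 1+ε at every fixed rank. At rank one, the randomized scheme of [6] takes time (1/ε)^{O(1/ε²)}mn. Velingker et al. [16] improved the dependence on the rank.

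To our knowledge, the best published polynomial-time ratio for (1) is thus 1+min{ε, 500ψ}. We replace the minimum by the product εψ. The results are as follows.

- In Sections 2 and 3 we find a pattern with at most OPT + ε·OPT²/N mismatches. For fixed ε, the randomized algorithm is linear in the number of ones. A deterministic polynomial-time algorithm achieves the ratio 1+ψ/√(log N).
- In Section 3.4 we show that the ratio 1+O(ψ^{1+γ}) is NP-hard to achieve for every constant γ > 0.
- In Section 4 we achieve the ratio 4/(3+λ) for the regularized problem, for all λ ∈ [0,1], with at most m²n²+2 minimum cuts.
- In Section 5 we assume access to entries and to row and column sums. A randomized algorithm then achieves 1+δ+εψ in time nearly linear in m+n, for fixed δ and ε.
- In Section 6 we prove an analogous bound for every fixed rank over GF(2). It depends on the minimum distances of an optimal solution.

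Several ingredients are known. Karpinski and Schudy [12] fix the clear-cut variables of a dense problem and apply an additive scheme to the rest. Pruning by row sums and counting the undecided rows appear in [4]. Exhaustive sampling comes from [1], and sampling columns by squared length comes from [8]. The gain here comes from treating all interactions with fixed variables as linear terms, outside the exhaustive sampling. The sampling error is then proportional to the product of two small set sizes.

## 2. REFORMULATION AS A SMALL MAXIMUM WEIGHT PROBLEM

We assume A ≠ 0 and delete its zero rows and columns, so that m, n ≤ N. Let r_i and c_j be the row and column sums. Let J be the all-ones matrix and W = 2A − J. As in [15],

$$d(x,y)=N-x^TWy. \tag{2}$$

We call x^TWy the *weight* of (x,y).

Fix an optimal pair (p,q), with supports S and T of sizes σ and τ. Then στ ≥ N − OPT ≥ 1. Put u = Wq. Optimality forces p_i = 1 when u_i > 0, and p_i = 0 when u_i < 0.

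Let E_i be the number of mismatches of pq^T in row i. Within T, this row of A has (τ+u_i)/2 ones and (τ−u_i)/2 zeros. Hence

$$E_i=r_i\ \ (i\notin S),\qquad E_i\ge |r_i-\tau|\ \ (i\in S),\qquad E_i\ge\frac{\tau-|u_i|}{2}\ \ (\text{all } i). \tag{3}$$

A rough pattern can be read from the sums. Label each of the N ones by the sum of its row, and let τ₀ be a median label. Put S₀ = {i : r_i ≥ τ₀/2}, and define T₀ from the column sums in the same way. Let D₀ be the number of mismatches of the pattern S₀×T₀.

**LEMMA 1.** *If ψ ≤ 1/25, then*

$$|S\triangle S_0|\le \frac{4\,\mathrm{OPT}}{\tau}\le\frac\sigma6,\qquad |T\triangle T_0|\le \frac{4\,\mathrm{OPT}}{\sigma}\le\frac\tau6,\qquad D_0\le10\,\mathrm{OPT}.$$

PROOF. By (3), a row with r_i ∉ (2τ/3, 3τ/2) has E_i ≥ r_i/3. Such rows contain at most 3·OPT < N/2 ones. Thus τ₀ lies in this interval, and τ₀/2 ∈ (τ/3, 3τ/4).

By (3) again, every row of S△S₀ has E_i ≥ τ/4. Since OPT ≤ στ/24, the first claim follows. The second is symmetric. Finally,

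$$D_0\le \mathrm{OPT}+|S\triangle S_0|\,\tau+|S_0|\,|T\triangle T_0|\le(1+4+\tfrac{14}{3})\,\mathrm{OPT}.\qquad\square$$

Next we decide most of the rows. Let ũ_i be any number within |T₀|/14 of Σ_{j∈T₀} W_ij. Exact values are used except in Section 5. Put

$$S_1=\{i:\tilde u_i>|T_0|/2\},\qquad R=\{i:|\tilde u_i|\le |T_0|/2\}.$$

Define the column sets T₁ and C symmetrically, using S₀. The next statement is a self-contained variant of the reduction in [4].

**PROPOSITION 2.** *If ψ ≤ 1/25, then S₁ ⊆ S ⊆ S₁∪R and T₁ ⊆ T ⊆ T₁∪C. Moreover,*

$$|R|\le\frac{12\,\mathrm{OPT}}{\tau},\qquad |C|\le\frac{12\,\mathrm{OPT}}{\sigma},\qquad |R||C|\le\frac{150\,\mathrm{OPT}^2}{N}.$$

PROOF. Lemma 1 gives 5τ/6 ≤ |T₀| ≤ 7τ/6 and

$$|\tilde u_i-u_i|\le \tau/12+\tau/6=\tau/4<|T_0|/2.$$

For i ∉ R, therefore, u_i is nonzero and has the sign of ũ_i. This proves the inclusions for rows.

For i ∈ R we have |u_i| ≤ 7τ/12 + τ/4 = 5τ/6, so E_i ≥ τ/12 by (3). This bounds |R|. Columns are symmetric, and the last bound uses στ ≥ 24N/25. □

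Let W′ be the R×C submatrix of W. Put a_i = Σ_{j∈T₁} W_ij for i ∈ R, and b_j = Σ_{i∈S₁} W_ij for j ∈ C. When ψ ≤ 1/25, it remains to solve

$$\max_{x\in\{0,1\}^R,\ y\in\{0,1\}^C}\ a^Tx+b^Ty+x^TW'y. \tag{4}$$

A solution that misses the maximum of (4) by η, extended by S₁ and T₁, has exactly OPT + η mismatches.

## 3. APPROXIMATIONS WITH SECOND-ORDER ERROR

### 3.1 Sampling an Unknown Sum

Let z_1, …, z_L be vectors and let k be a positive integer. We build a *sample list* of at most 2^k vectors.

If L ≤ k, the list consists of all subset sums. Otherwise, take a prime P ∈ [L, 2L], append zero vectors, and index the vectors by Z_P. Draw a *seed* (g,g′) uniformly from Z_P² and set l_t = g + tg′ for 1 ≤ t ≤ k. The list consists of

$$\frac Pk\sum_{t=1}^k \theta_t z_{l_t},\qquad \theta\in\{0,1\}^k.$$

**LEMMA 3.** *For every fixed ξ ∈ {0,1}^L, the list has a member ẑ with*

$$\mathbb E\Big\|\hat z-\sum_l\xi_lz_l\Big\|_2^2\le\frac{2L}{k}\sum_l\xi_l\|z_l\|_2^2 .$$

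PROOF. If L ≤ k, the sum itself is listed. Otherwise, extend ξ by zeros and take θ_t = ξ_{l_t}. The indices l_t are uniform and pairwise independent. The resulting vector is therefore unbiased, with total variance at most (P/k)Σ_l ξ_l‖z_l‖². □

### 3.2 Approximation Algorithm

The method, called FAS (fix and sample), uses the rough pattern to choose between two searches. We write [v > 0] for the indicator vector of the positive coordinates of v.

> **Algorithm 1: FAS**
>
> **Data:** a binary matrix A and an integer k
> **Result:** a pair of binary vectors
>
> **Phase One:** Compute S₀, T₀, and D₀.
>
> **Phase Two (a), if D₀ ≤ N/25:** Form (4) and build the sample list of the columns of W′. For each listed ẑ, set x = [a+ẑ > 0] and y = [b+W′^Tx > 0]. Return the best pair, extended by S₁ and T₁.
>
> **Phase Two (b), otherwise:** For each one-entry (i,j), let z_{(i,j)} be column j of A divided by c_j. Build the sample list of these N vectors. For each listed ẑ, sort the rows by decreasing ẑ_i. For every prefix of this order, including the empty one, let x be its indicator and y = [W^Tx > 0]. Return the best pair.

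In both branches, y is an optimal response to x.

### 3.3 Analysis of Solution Quality

Running times count arithmetic operations, with A given as the list of its ones. All numbers involved have O(k log N) bits.

**THEOREM 4.** *Let 0 < ε ≤ 1. For a suitable k = O(1/ε²), FAS runs in time 2^{O(1/ε²)}N and, with probability at least 9/10, returns (x,y) with*

$$\|A-xy^T\|_F^2\le \mathrm{OPT}+\varepsilon\,\frac{\mathrm{OPT}^2}{N}=(1+\varepsilon\psi)\,\mathrm{OPT}.$$

*Trying every seed gives the same bound deterministically, in time 2^{O(1/ε²)}N³.*

The algorithm does not need to know ψ. Taking ε = 1/√(log₂N) gives the following.

**COROLLARY 5.** *For N ≥ 2, the ratio 1+ψ/√(log₂N) is achievable in deterministic polynomial time.*

We analyze the two branches in turn.

**LEMMA 6.** *For arbitrary real vectors a and b, branch (a) misses the maximum of (4) by at most |R||C|√(2/k) in expectation.*

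PROOF. Let (x\*,y\*) be a maximizer. By Lemma 3 with ξ = y\*, some listed ẑ satisfies E‖ẑ − W′y\*‖₂² ≤ 2|R||C|²/k. The vector x = [a+ẑ > 0] maximizes x^T(a+ẑ), so

$$x^T(a+W'y^*)\ge (x^*)^T(a+W'y^*)-\|\hat z-W'y^*\|_1 .$$

By Cauchy–Schwarz, the last norm has expectation at most |R||C|√(2/k). Replacing y\* by an optimal response cannot lower the objective. □

**LEMMA 7.** *For every A, branch (b) has at most OPT + 22N/√k mismatches in expectation.*

PROOF. Apply Lemma 3 with ξ_{(i,j)} = q_j. Then Σξ_l z_l = Aq and Σξ_l‖z_l‖² = τ. Since u = 2Aq − τ**1**, the vector ζ = (2ẑ − τ**1**) − u satisfies

$$\mathbb E\|\zeta\|_2^2\le 8N\tau/k.$$

The vector x = [2ẑ − τ**1** > 0] is one of the prefixes examined. The weight of (x,q) falls short of the optimum by

$$(p-x)^Tu=\sum_{i:\,x_i\ne p_i}|u_i|,$$

and every row in this sum has |u_i| ≤ |ζ_i|.

A row with |u_i| ≤ τ/2 contains at least τ/4 ones. There are at most 4N/τ such rows, so together they contribute at most √(4N/τ)‖ζ‖₂. Every other row contributes at most 2ζ_i²/τ. The expected loss is therefore at most √32·N/√k + 16N/k ≤ 22N/√k. □

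PROOF OF **Theorem 4**. If D₀ ≤ N/25, then ψ ≤ 1/25. Proposition 2 and Lemma 6 bound the expected excess over OPT by 213·OPT²/(N√k).

If D₀ > N/25, then ψ > 1/250 by Lemma 1, so N ≤ 250²·OPT²/N. Lemma 7 bounds the expected excess by 22·250²·OPT²/(N√k).

Thus some k = O(1/ε²) makes the expected excess at most ε·OPT²/(10N) in both cases. Markov's inequality gives the randomized guarantee. There are at most 4N² seeds, and one of them does no worse than the average. This gives the deterministic guarantee.

We now bound the time for one seed. Phase One and the construction of (4) take O(N) operations, because a product with W = 2A − J costs O(N). Each listed vector costs O(km) to compute. In branch (a), it costs O(N) to evaluate.

In branch (b), ẑ_i depends only on the entries of row i in at most k columns. So ẑ has at most 2^k distinct values and can be sorted in time O(km). Suppose a prefix has s rows, with h_j ones in column j. Its best weight is Σ_j max{2h_j − s, 0}. We maintain a histogram of the h_j, together with the number and the sum of those exceeding s/2. Increasing s or one h_j by one costs O(1), so all prefixes are evaluated in time O(N). The vector y is formed only for the best prefix. The total time is O(k2^kN). □

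### 3.4 Tightness of the Bound

**THEOREM 8.** *Let c, γ > 0 be constants. If a deterministic polynomial-time algorithm achieves the ratio 1+cψ^{1+γ} on all inputs, then P = NP.*

PROOF. Solving (1) exactly is NP-hard [5, 9]. Let B be an instance, padded with zeros to size n×n. For an even M ≥ 2n, let H be the M×n matrix with ones in its first M/2 rows and zeros elsewhere. Put

$$A=\begin{pmatrix}J_{M\times M}&H\\ H^T&B\end{pmatrix}.$$

Consider a pattern that omits s of the first M rows and t of the first M columns. The upper left block contributes weight

$$(M-s)(M-t)\le M^2-M\max\{s,t\}\le M^2-n(s+t).$$

Each column of 2H − J sums to zero, so the two off-diagonal blocks contribute at most n(s+t). The total weight is thus at most M² plus the weight inside B, with equality when s = t = 0. Consequently, an optimal pattern for A restricts to an optimal pattern for B.

We have N ≥ M² and OPT ≤ Mn + n² ≤ 2Mn. The excess of the assumed algorithm is at most

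$$c\cdot 2Mn\,(2n/M)^{1+\gamma}=4cn^2(2n/M)^\gamma .$$

This is less than 1 for some M polynomial in n. The algorithm then solves A exactly, and hence B. □

## 4. REGULARIZATION

For 0 ≤ λ ≤ 1, the regularized objective of [15] is

$$d_\lambda(x,y)=d(x,y)+\lambda\|x\|_2^2\|y\|_2^2.$$

As λ approaches 1, the ratio 2/(1+λ) becomes stronger than 1+ε for any fixed ε. Improving it over the whole range therefore needs a different argument.

Let Ω be the set of one-entries. Given rational penalties w_ij ≥ 1, define

$$f(x,y)=\sum_{(i,j)\in\Omega}(1-x_iy_j)+\sum_{(i,j)\notin\Omega}w_{ij}x_iy_j .$$

The ratio 2 is known for unequal error costs [14]. It is also known for deleting the fewest edges of a bipartite graph to leave a biclique [11], which is the case w_ij > N.

**THEOREM 9.** *At most m²n²+2 minimum cuts suffice to find (x,y) with f(x,y) ≤ min{N, (4/3)·min f}.*

**COROLLARY 10.** *For rational λ ∈ [0,1], the same number of cuts gives the ratio 4/(3+λ) for d_λ.*

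PROOF. For λ = 1 the empty pattern is optimal. Otherwise take w_ij = (1+λ)/(1−λ), so that d_λ = λN + (1−λ)f. Let F be the value of f at the output. Since F ≤ N, we have F ≤ d_λ(x,y). Hence

$$d_\lambda(x,y)-\min d_\lambda\le(1-\lambda)F/4\le(1-\lambda)\,d_\lambda(x,y)/4,$$

which rearranges to the claim. □

### 4.1 A Family of Cut Problems

We replace some products by linear bounds, as is done in roof duality [10]. For Q ⊆ Ω let

$$g_Q(x,y)=N-\sum_{(i,j)\in Q}(x_i+y_j-1)+\sum_{(i,j)\notin\Omega}w_{ij}x_iy_j .$$

Then g_Q = f + err_Q, where

$$\mathrm{err}_Q(x,y)=\sum_{\Omega\setminus Q}x_iy_j+\sum_{Q}(1-x_i)(1-y_j)\ge0. \tag{5}$$

To minimize g_Q, we use the network of [15] with new capacities.

- The arc from the source to row i has capacity equal to the number of entries of Q in that row.
- The arc from column j to the sink has capacity equal to the number of entries of Q in that column.
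- Each (i,j) ∉ Ω gives an arc from i to j of capacity w_ij.

Let x indicate the rows on the source side, and y the columns on the sink side. The cut has capacity g_Q(x,y) − N + |Q|, so a minimum cut minimizes g_Q.

For rows i₁, i₂ and columns j₁, j₂, not necessarily distinct, put

$$Q(i_1,i_2,j_1,j_2)=\{(i,j)\in\Omega:\ A_{ij_1}+A_{ij_2}\ge1,\ \ A_{i_1j}+A_{i_2j}\ge1\}.$$

The algorithm minimizes g_Q for each of these sets, for Q = ∅, and for Q = Ω. It returns the minimizer with the smallest f.

### 4.2 Analysis of the Family

In this subsection, (p,q) minimizes f and has supports S and T. Suppose both are nonempty, and let V = |S||T|. Write the numbers of ones in S×T, S^c×T, S×T^c, and S^c×T^c as ρV, s₁V, s₂V, and eV, respectively. Put s = s₁+s₂. Then

$$d(p,q)=(1-\rho+s+e)V. \tag{6}$$

The following lemma averages over neighborhoods of random rows and columns, in the manner of dependent random choice [7].

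**LEMMA 11.** *Some Q in the family has err_Q(p,q) ≤ MV, where*

$$M=\min\Big\{\rho,\ \ e,\ \ \rho-\rho^3+\frac{s^2}{4},\ \ \frac{1-\rho}{2}+\frac{16}{27}s\sqrt e\Big\}.$$

PROOF. The sets ∅ and Ω give the first two terms. Let α_i be the fraction of ones of row i within T, and let β_j be the fraction of ones of column j within S. Then

$$\sum_{i\in S}\alpha_i=\rho|S|,\quad \sum_{j\in T}\beta_j=\rho|T|,\quad \sum_{i\notin S}\alpha_i=s_1|S|,\quad \sum_{j\notin T}\beta_j=s_2|T|.$$

*Third term.* Choose i₁ = i₂ uniformly in S and, independently, j₁ = j₂ uniformly in T. A one-entry (i,j) lies in Q with probability α_iβ_j. The second sum in (5) thus has expectation at most s₁s₂V ≤ s²V/4.

For the first sum we use the inequality of [2]:

$$\sum_{\Omega\cap(S\times T)}\alpha_i\beta_j\ge\rho^3V.$$

To verify it for ρ > 0, average log α_i over the ρV ones of S×T. The average is (ρ|S|)^{-1}Σ_{i∈S} α_i log α_i, which is at least log ρ by convexity. The same holds for log β_j, and the AM–GM inequality completes the verification. The first sum in (5) therefore has expectation at most (ρ−ρ³)V.

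*Fourth term.* Choose i₁, i₂ ∈ S and j₁, j₂ ∈ T uniformly and independently. A one-entry lies in Q with probability φ(α_i)φ(β_j), where φ(t) = 1−(1−t)². By the union bound and t(1−t) ≤ 1/4, the first sum in (5) has expectation at most

$$|T|\sum_{i\in S}\alpha_i(1-\alpha_i)^2+|S|\sum_{j\in T}\beta_j(1-\beta_j)^2\le\frac{1-\rho}{2}V .$$

On [0,1] we have φ(t)² ≤ (32/27)t. By Cauchy–Schwarz, the second sum has expectation at most

$$\sqrt{eV}\,\Big(\sum_{i\notin S}\varphi(\alpha_i)^2\sum_{j\notin T}\varphi(\beta_j)^2\Big)^{1/2}\le\frac{32}{27}V\sqrt{e\,s_1s_2}\le\frac{16}{27}Vs\sqrt e.\qquad\square$$

**LEMMA 12.** *For ρ ∈ [0,1] and s, e ≥ 0, we have 3M ≤ 1−ρ+s+e.*

PROOF. Suppose that

$$3M>1-\rho+s+e. \tag{7}$$

Since M ≤ e, this implies

$$2M>1-\rho+s. \tag{8}$$

Since M ≤ ρ, we get s < 3ρ−1. In particular, ρ > 1/3.

Let χ(t) = t − t²/2 and h = 3ρ − 2ρ³ − 1. The third term of M and (8) give χ(s) < h. On the other hand,

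$$\chi(3/5)=0.42>\sqrt2-1\ge h,\qquad \chi(3\rho-1)-h=\tfrac12(1-\rho)^2(4\rho-1)\ge0 .$$

Since χ is concave, s cannot lie in [3/5, 3ρ−1]. Hence s < 3/5.

The fourth term of M and (8) give (32/27)s√e > s, so √e > 27/32. The fourth term and (7) now give

$$e<\frac{1-\rho}{2}+s\Big(\frac{16}{9}\sqrt e-1\Big)<\frac13+\frac35\Big(\frac{16}{9}\sqrt e-1\Big).$$

This says that (√e − 2/5)(√e − 2/3) < 0, which contradicts √e > 27/32. □

PROOF OF **Theorem 9**. By (5), the minimizer of g_Q has f-value at most g_Q(p,q) = f(p,q) + err_Q(p,q). If S or T is empty, then err_∅(p,q) = 0. Otherwise, Lemmas 11 and 12 and equation (6) give a set Q with

$$\mathrm{err}_Q(p,q)\le d(p,q)/3\le f(p,q)/3.$$

Finally, the minimizer of g_∅ has f-value at most g_∅(0,0) = N. □

## 5. EFFICIENT APPROXIMATION

We return to (1). Following [4], assume that any entry, row sum, or column sum can be read in unit time.

**THEOREM 13.** *Let ε, δ ∈ (0,1]. In this model, a randomized algorithm, with probability at least 2/3, achieves the ratio 1+δ+εψ and stops within time*

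$$O\big(\psi(m+n)/\delta^2\big)+2^{O(1/\varepsilon^2)}(m+n)\log^3(m+n).$$

Taking δ = ε gives an approximation scheme whose time is nearly linear in m+n for all ψ. If ψ is known within a constant factor, taking δ = Θ(εψ) gives the ratio 1+O(εψ). For fixed ε, the time is then (m+n)ψ^{-1}polylog(mn), the bound within which [4] obtains 1+500ψ.

PROOF. We run FAS with estimated sums. Sample lists use fully independent indices and P = L, for which Lemma 3 still holds. Branch (b) then only needs to draw column j with probability c_j/N.

*Choosing the branch.* The sets S₀ and T₀ are found by sorting the sums. If |S₀||T₀| > 2N, then D₀ > N and we take branch (b). Otherwise, O(1) random entries of S₀×T₀ estimate D₀ within N/100 with probability 0.99, by (2). We take branch (a) exactly when the estimate is at most 3N/100.

When this step succeeds, ψ ≤ 1/25 in branch (a). In branch (b) we have D₀ > N/50, so ψ > 1/500 by Lemma 1.

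*Comparing candidates.* Each branch produces K candidates x. For each candidate, the objective is an affine function of y. We estimate its coefficients from h = K²k independent random rows in the support of x, and choose both x and y by the estimates. The loss is at most twice the largest ℓ₁ error among the K coefficient vectors. If each has expected error at most Z/√h, the expected loss is at most 2KZ/√h = 2Z/√k. This step takes time O(Kh(m+n)).

*Branch (a).* By Hoeffding's inequality, O(log(m+n)) samples per row and column give all the estimates required by Proposition 2, with probability 0.99. On this event, |R| ≤ 13ψm and |C| ≤ 13ψn.

Estimate each a_i from t independent entries in T₁, and each b_j from t independent entries in S₁. An empty sum is zero. Since T₁ ⊆ T and S₁ ⊆ S, the expected total ℓ₁ error is at most

$$(|R|\tau+|C|\sigma)/\sqrt t\le24\,\mathrm{OPT}/\sqrt t .$$

This takes time O(ψ(m+n)t). Replacing a and b by their estimates changes every value of (4) by at most that total error. Lemma 6 applies to the perturbed problem. Its candidates are compared with K ≤ 2^k and Z = |R||C|. The expected excess is therefore

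$$O\big(\mathrm{OPT}/\sqrt t+\mathrm{OPT}^2/(N\sqrt k)\big).$$

*Branch (b).* The optimal response to a prefix of s ≥ 1 rows uses only columns with c_j > s/2. There are at most 2N/s of these. Shortening the prefix by at most s/√k rows therefore loses at most 2N/√k.

It thus suffices to examine the lengths 0 and ⌈(1+1/√k)^l⌉ for integers l ≥ 0. This leaves K = O(2^k√k log(m+1)) candidates. For each candidate we restrict y to the columns with c_j > s/2, where s is its own length. Then Z = s·2N/s = 2N. By Lemma 7, the expected excess is O(N/√k). Since ψ > 1/500, this is O(OPT²/(N√k)).

Take t = O(1/δ²) and k = O(1/ε²) with sufficiently large constants. Markov's inequality, applied conditionally on the two events of probability 0.99, completes the proof. □

## 6. HIGHER RANKS

In this section, ranks and products are over GF(2), and OPT is the least Hamming distance from A to a matrix of rank at most r. For a nonzero matrix B, let μ(B) and ν(B) be the least Hamming weights of nonzero vectors in its column space and its row space. Put κ(B) = μ(B)ν(B). At rank one, κ(B) is the area of the pattern.

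If OPT > 0, every optimal matrix has rank exactly r, because correcting one entry raises the rank by at most one.

**THEOREM 14.** *Fix r ≥ 1 and ε ∈ (0,1]. There is a deterministic polynomial-time algorithm that returns a matrix of rank at most r with the following guarantee. The matrix equals A if OPT = 0. Otherwise, for every optimal B\*, its distance from A is at most*

$$\Big(1+\varepsilon\min\Big\{1,\frac{\mathrm{OPT}}{\kappa(B^*)}\Big\}\Big)\mathrm{OPT}.$$

We use one published result: for fixed r and ε′ > 0, the ratio 1+ε′ is achievable for this problem in deterministic polynomial time [3, 6]. We also need to align the factors of two nearby matrices.

**LEMMA 15.** *Let B = UV have rank r, where U has r columns. Let B′ have rank at most r and differ from B in at most Δ entries, where 0 < rΔ < κ(B). Then B′ has rank r and factors as U′V′, where V′ differs from V in at most rΔ/μ(B) columns. Moreover, ν(B′) ≥ ν(B) − rΔ/μ(B).*

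PROOF. Fewer than μ(B) rows contain more than Δ/μ(B) differences. The remaining rows of U span GF(2)^r, since otherwise some nonzero vector Ub would have weight below μ(B). Choose a set I of r independent rows among them, and put V′ = U_I^{-1}B′_I.

Since V = U_I^{-1}B_I, the two matrices differ in at most rΔ/μ(B) columns. Every nontrivial combination of the rows of V′ thus has weight at least ν(B) − rΔ/μ(B) > 0. These rows lie in the row space of B′, so they form a basis of it. □

PROOF OF **Theorem 14**. Compute a solution B with ratio 1+ε/(128r). This already suffices unless 0 < OPT ≤ κ(B\*)/(128r), which we now assume. We describe a refinement of B, attempted whenever B has rank r. The algorithm returns the best matrix it encounters.

The distance from B to A is at most 2·OPT, so its distance to B\* is at most 3·OPT. Apply Lemma 15 with B\* as the first matrix, and again to the transposes. It follows that B has rank r, and that μ = μ(B) and ν = ν(B) satisfy μν ≥ κ(B\*)/4. Hence OPT ≤ μν/(32r).

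Write B = UV and apply Lemma 15 with B as the first matrix. We obtain B\* = U\*V\*, where V\* differs from V in t ≤ ν/4 columns.

Let R be the set of rows in which A and B differ at least ν/4 times. Let C be the set of columns in which they differ at least μ/4 times. Then

$$|R|\le\frac{8\,\mathrm{OPT}}{\nu}\le\frac\mu4,\qquad |C|\le\frac{8\,\mathrm{OPT}}{\mu},\qquad |R||C|\le\frac{256\,\mathrm{OPT}^2}{\kappa(B^*)} .$$

Take i ∉ R and any row vector v ≠ U_i. The rows vV\* and U_iV\* differ in at least ν − t of the unchanged columns. In fewer than ν/4 of those columns does U_iV\* disagree with row i of A. So the error of vV\* exceeds that of U_iV\* by more than

$$(\nu-t)-\nu/2-t\ge0.$$

Optimality gives U\*_i = U_i. Thus U\* differs from U in at most |R| ≤ μ/4 rows. The transposed argument now shows that V\* and V agree outside C.

For i ∈ R and any v, the error of vV\* outside C is therefore known exactly. If C is empty, choose each row optimally. Otherwise, sample k columns of C independently and try all 2^{rk} values of V\* on them. For the correct values, the scaled sample estimates the error inside C with expected absolute deviation at most |C|/√k.

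Choose for each i ∈ R the vector v of least estimated total error, and keep the other rows of U. The loss in one row is at most the sum of the deviations over all 2^r vectors v. The expected total loss against V\* is thus at most 2^r|R||C|/√k. Choosing every column of the right factor optimally can only reduce the error.

For k = ⌈(256·2^r/ε)²⌉, the expected loss is at most ε·OPT²/κ(B\*). Trying all of the at most n^k samples makes the procedure deterministic and polynomial. □

## 7. CONCLUSION

The error of a rank-one binary approximation can be brought within ε·OPT²/N of the optimum, in randomized linear time for fixed ε. The linear dependence of the ratio on ψ is the best possible power unless P = NP. The method also works from samples when the row and column sums are given, and it extends to fixed ranks over GF(2). A separate argument based on minimum cuts gives the ratio 4/(3+λ) for the regularized problem.

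These results are theoretical. The constants have not been optimized, and we report no experiments. It remains open to find a suitable analogue of κ for factorization over the Boolean semiring, and to reduce the number of cuts in Theorem 9.
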